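# A Short Proof of the Universal Approximation Property of Winner-Take-All Emotional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**— Here, the universal approximation property of the winner-take-all emotional neural network (WTAENN) of Lotfi and Akbarzadeh-T. is proved in two short steps. One competing part can fit the target near any one input, and the competition assembles these local fits into a uniform one. The proof uses only continuity and compactness, and calls on no earlier approximation theorem. It applies to every compact domain and every continuous activation function, and the parts need no biases of their own. Its conditions on the continuous target are also necessary. For linear activations on the unit cube, explicit weights and an error bound are given and illustrated on two functions.

*Keywords:* Emotional Neural Networks; Winner-Take-All; Universal Approximation; Compactness.

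## 1. Introduction

Emotional neural networks descend from LeDoux's account of the emotional brain [6] and from the model of the amygdala and orbitofrontal cortex (OFC) by Balkenius and Morén [1]. They have been used in control [11] and in pattern recognition [7]. Lotfi and Akbarzadeh-T. [8] added a winner-take-all (WTA) competition, and their main theorem is that the resulting WTAENN is a universal approximator. Related results were later reported for a competitive functional link network [9] and for an emotional controller [10].

The classical approximation theorems rest on substantial analysis. Cybenko [2] uses the Hahn–Banach and Riesz theorems together with the Fourier transform. Hornik et al. [5] use the Stone–Weierstrass theorem, as do Nguyen et al. [14] for softly gated mixtures of experts. Maass [12] established universality for a soft WTA unit.

Hard competition allows a more elementary idea, which is to store a table of values and return the entry nearest to the input. This idea underlies counterpropagation [4] and the Voronoi construction of Wu and Xiu [15]. He et al. [3, Proposition 2.2] use it to prove universality for sparse mixtures of constant experts. These are the closest and simplest earlier arguments that I know. They require each competitor to output a constant of its own, which the parts of a WTAENN need not be able to do. The proof below removes both the constants and the error estimate. Its compactness step is the textbook argument for Lebesgue's number lemma [13, §§27–28], written out in full.

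Section 2 fixes the model, and Section 3 proves the theorem. Section 4 gives explicit weights, examples and a comparison with earlier proofs. Section 5 concludes.

## 2. The WTAENN Architecture

The copy of [8] available to me contains the abstract and references but not the body. The equations below are therefore reconstructed from that abstract and from my recollection of the model. I take universal approximation in its standard sense of uniform approximation of continuous functions on compact sets. The result is stated so as to cover different conventions for activations, biases and input expansion.

The network receives an input $p\in\mathbb R^n$, to which the thalamus adds the expanded signal $\max_j p_j$. The sensory cortex consists of $m$ competing *parts*. Part $i$ has a centre $c_i\in\mathbb R^n$, excitatory weights $v_i\in\mathbb R^n$, inhibitory weights $w_i\in\mathbb R^n$ and an expandatory weight $z_i\in\mathbb R$. Its *response* is

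$$u_i(p)=\Phi\big(v_i\cdot p+z_i\max_j p_j+b_a,\;\; w_i\cdot p+b_o\big).\tag{1}$$

The two arguments are the net inputs of the amygdala and the OFC. The biases $b_a,b_o$ are common to all parts. For an activation function $f$, inhibition of the amygdala by the OFC is expressed by

$$\Phi(x,y)=f(x)-f(y).\tag{2}$$

Any continuous $\Phi:\mathbb R^2\to\mathbb R$ is allowed below, for example $f(x-y)$.

The part with the nearest centre wins and supplies the output:

$$E(p)=u_{i^*}(p),\qquad \|p-c_{i^*}\|=\min_{1\le i\le m}\|p-c_i\|.\tag{3}$$

The norm is Euclidean, and ties may be broken in any way. Let $Y$ denote the closure of the output range $\Phi(\mathbb R^2)$.

## 3. Universal Approximation Property

**Theorem 1.** *Let $K\subset\mathbb R^n$ be nonempty and compact, let $g:K\to Y$ be continuous, and let $\varepsilon>0$. There is a WTAENN such that*

$$|E(p)-g(p)|<\varepsilon\qquad\text{for all }p\in K.$$

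*If $0\notin K$ or $g(0)=\Phi(0,0)$, both biases can be taken to be zero.*

**Proof.** Say that a response $u$ *fits* a subset of $K$ if $|u-g|<\varepsilon$ on that subset.

*Step 1: every point has a neighbourhood that some response fits.* If $0\notin K$ or $g(0)=\Phi(0,0)$, set $b_a=b_o=0$. Otherwise choose the biases so that $|\Phi(b_a,b_o)-g(0)|<\varepsilon$. Zero weights then fit the origin, if it lies in $K$. For any other $q\in K$, choose $s,t$ with $|\Phi(s,t)-g(q)|<\varepsilon$ and put

$$v=\frac{s-b_a}{\|q\|^2}\,q,\qquad w=\frac{t-b_o}{\|q\|^2}\,q,\qquad z=0.$$

This response equals $\Phi(s,t)$ at $q$, so it fits $q$. By continuity, a response that fits a point fits a neighbourhood of that point in $K$.

*Step 2: the competition assembles the fits.* Write $B(c,r)=\{p\in K:\|p-c\|<r\}$. There is an $r>0$ such that every ball $B(c,r)$ with $c\in K$ is fitted by some response. Otherwise there would be balls $B(q_k,1/k)$, $k=1,2,\dots$, with $q_k\in K$, that no response fits. A subsequence of the $q_k$ would converge to some $q\in K$. Every neighbourhood of $q$ would then contain one of these balls, contrary to Step 1.

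Cover $K$ by finitely many balls $B(c_1,r),\dots,B(c_m,r)$ with $c_i\in K$. Give part $i$ the centre $c_i$ and a response that fits $B(c_i,r)$. Each $p\in K$ is at distance less than $r$ from some centre, and hence from the winning centre. So the winner's response fits $p$. ∎

**Corollary 1.** *Let $\Phi$ be given by (2), with $f$ continuous and nonconstant.*

*(a) If $f$ is unbounded, for example linear or rectified linear, then every $g\in C(K)$ is a uniform limit of WTAENN outputs.*

*(b) If $f$ is bounded and $L=\sup f-\inf f$, the same holds for every $g\in C(K)$ with $|g|\le L$. It holds for every $g\in C(K)$ if the output may be multiplied by a constant.*

**Proof.** The set $f(\mathbb R)$ is an interval, so $Y=\mathbb R$ in (a) and $Y=[-L,L]$ in (b). For the last assertion, take $\lambda>0$ with $|g|\le\lambda L$ and apply Theorem 1 to $g/\lambda$ with tolerance $\varepsilon/\lambda$. ∎

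**Remark 1 (the conditions are necessary).** Every output lies in the closed set $Y$, so no target with a value outside $Y$ can be approximated arbitrarily well. A network with zero biases has $E(0)=\Phi(0,0)$, so when $0\in K$ it can only approximate targets with that value at the origin. Theorem 1 thus identifies exactly which continuous functions the model can approximate, both with and without biases.

**Remark 2 (other conventions).** The existence proof also covers the following variants.

- *Separate biases for each part.* Common biases are a special case.
- *Other expansion signals.* The proof sets $z=0$, so the number and form of these signals do not matter.
- *Other competitions.* Step 2 works in any norm. Competition by largest affine score includes (3), through the scores $c_i\cdot p-\|c_i\|^2/2$.
- *Several outputs sharing one competition.* Apply Step 1 to each output, intersect the neighbourhoods, and let "fits" refer to all outputs at once.

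## 4. Examples and Comparison

Nothing in this section is needed for Theorem 1.

### 4.1. Explicit weights on the unit cube

Take $K=[0,1]^n$ and $\Phi(x,y)=x-y$. For $g\in C(K)$, let $\omega(\delta)$ be the maximum of $|g(p)-g(p')|$ over $p,p'\in K$ with $\|p-p'\|_\infty\le\delta$. In this setting the expandatory weight is the only one that a part needs.

**Proposition 1.** *Divide $K$ into $N^n$ equal cubes, take their midpoints as centres, and put $\delta=1/(2N)$. Set $b_a=g(0)$ and $b_o=0$, and give the part with centre $c$ the weights*

$$v=w=0,\qquad z_c=\frac{g(c)-g(0)}{\max_j c_j}.\tag{4}$$

*Here $c_j$ denotes the $j$th coordinate of $c$. Then $|E-g|\le2\omega(\delta)$ on $K$.*

**Proof.** We have $\max_j c_j=k\delta$ for a positive integer $k$. Cutting the segment from $0$ to $c$ into $k$ equal pieces gives $|g(c)-g(0)|\le k\omega(\delta)$. Hence $|z_c|\delta\le\omega(\delta)$.

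A nearest point of a product grid is nearest in each coordinate. So if $c$ wins at $p$, then $\|p-c\|_\infty\le\delta$, and

$$|E(p)-g(p)|=\big|z_c(\max_j p_j-\max_j c_j)+g(c)-g(p)\big|\le|z_c|\delta+\omega(\delta)\le2\omega(\delta).\qquad∎$$

### 4.2. Two example functions

**Example 1.** For $g(p)=p^2$ on $[0,1]$, formula (4) gives $E(p)=cp$, where $c$ is the winning midpoint. The error is $p|c-p|\le1/(2N)$, with $N$ parts and no bias.

**Example 2.** For $g(p)=\sqrt p$ on $[0,1]$, formula (4) gives $E(p)=p/\sqrt c$, with error at most $\sqrt{2/N}$. Now keep the same formula but use the centres $N^{-4},1/N,2/N,\dots,1$, where $N\ge2$. Each part is still exact at its centre, and the mesh still tends to zero. However, the first centre wins at $p=1/(2N)$, where the output is $N/2$.

Interpolation at finely spaced centres therefore does not by itself imply convergence. Step 2 avoids this difficulty because it never asks a part to be exact at its own centre.

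### 4.3. Comparison with earlier proofs

Unlike [2, 5, 14], and any proof that reduces to them, Section 3 needs no duality, Fourier analysis or function algebras.

The table-lookup proof [3] first obtains a mesh size from the uniform continuity of $g$. It then builds a grid, realizes the sampled values as constant experts, and bounds the error. If each part has its own bias, this argument transfers to the WTAENN and is already short. The saving in that case is modest. The subsequence argument that would establish uniform continuity proves the required fit directly, and no estimate remains.

With common or absent biases, the table-lookup proof does not transfer. For linear $f$, the function $u_i-(b_a-b_o)$ is positively homogeneous of degree one, so the only constant that any part can output on a nonempty open set is $b_a-b_o$. Replacing constants by interpolating responses requires control of their slopes, as Example 2 shows. Theorem 1 needs no such control and treats all these cases with one argument.

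I could not inspect the proofs in [8–10], and I make no line-by-line comparison with them.

## 5. Conclusions

The universal approximation property of the WTAENN follows from the ability of one part to fit one input. Compactness gives a common radius for these local fits, and the competition sends each input to a part that fits it. The only obstructions are the output range and, when there are no biases, the value at the origin.
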